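# Sequential No-Substitution $k$-Median Clustering at the Offline Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median clustering of an i.i.d. stream of length $m$ in a bounded metric space, where a point can become a center only when it arrives, and the choice is final. Hess and Sabato showed that an offline $\beta$-approximation algorithm yields an efficient sequential algorithm with factor $2\beta$ and an additive error of order $\sqrt{k\log(m)/m}$. They asked whether the offline factor can be matched efficiently. We show that it can, up to an arbitrarily small loss. For every $\beta\ge2$ and $\epsilon>0$, we give a polynomial-time black-box reduction that selects $k$ centers and has factor $\beta+\epsilon$. For fixed $\epsilon$ and confidence, its additive error is $O(k\log(m)/m)$. The factor is optimal in the sense that the two settings have the same polynomial-time approximation threshold. The additive error is optimal up to the logarithm.

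## 1 Introduction

In many uses of clustering, choosing a center is an action that cannot be undone, such as enrolling a patient in a study. If the candidates also arrive one at a time and do not wait, each center must be chosen before the others are known. Hess and Sabato (2020) formalized this as *no-substitution* $k$-median clustering. An algorithm reads $m$ independent points from an unknown distribution $P$, and irrevocably selects $k$ of them as they arrive. Its risk $R(P,T_{\rm out})$ is the expected distance from a new point to the nearest selected center.

The main theorem of Hess and Sabato concerns an efficient algorithm, SKM, which uses an offline $\beta$-approximation algorithm as a black box. With probability at least $1-\delta$, it satisfies
$$R(P,T_{\rm out})\le 2\beta\, R(P,\mathrm{OPT})+\beta\cdot O\Big(\sqrt{k\log(m/\delta)/m}\Big).\tag{1}$$
They showed that $2\beta$ is tight for SKM. They also gave a second algorithm, SKM2, which has factor $2$ but takes time exponential in $k$. They left open whether an efficient algorithm can match the best efficient offline factor.

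**Our contributions.** We give an efficient algorithm, RKM, whose factor is $\beta+\epsilon$ for any $\beta\ge2$ and $\epsilon>0$. In general metric spaces, no offline algorithm that selects input points has $\beta<2$. RKM also has a smaller additive error. The table compares the guarantees for fixed $\epsilon$ and $\delta$.

| Algorithm | Factor | Additive error | Time |
|---|---|---|---|
| SKM | $2\beta$ | $O(\beta\sqrt{k\log(m)/m})$ | polynomial |
| **RKM** | $\beta+\epsilon$ | $O(k\log(m)/m)$ | polynomial |
| SKM2 | $2$ | $O(\sqrt{k^3\log(m)/m})$ | $m^{O(k)}$ |
| **RKM**, exhaustive black box | $2+\epsilon$ | $O(k\log(m)/m)$ | $2^{O(k)}\mathrm{poly}(m)$ |

We further show that a smaller polynomial-time factor would improve the offline factor as well, and that an additive error of order $k/m$ is unavoidable.

SKM loses its factor of two by replacing each offline center with a nearby new point. RKM instead replaces the offline centers by one sweep of a Gibbs sampler whose energy is the clustering cost. Rejection sampling carries out such a sweep without substitutions. We bound the increase in cost by the temperature times the description length of the offline solution. Most of the work is to make this description short and to limit the influence of any single center, so that a low temperature can be reached with few samples.

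### Related Work

The closest work is Hess and Sabato (2020), and we know of no later improvement of (1) with exactly $k$ centers. Other work on irrevocable selection allows more centers. Moshkovitz (2021) and Hess et al. (2021) study random arrival orders without a bound on the diameter. The latter obtain a constant factor with $O(k\log^2(k/\delta))$ centers. Liberty et al. (2016) and Bhattacharjee and Moshkovitz (2021) study adversarial orders.

Offline guarantees are usually stated relative to the best centers in a given finite set. A factor $\alpha$ of this kind gives $\beta=2\alpha$ relative to the whole space. Jain and Vazirani (2001) obtained $\alpha=6$, and Cohen-Addad et al. (2025) obtained $\alpha=2+\epsilon$. A recent preprint (OpenAI, 2026) gives $\alpha=1+2/e+\epsilon$. With that black box, the factor of SKM is about $6.94$ and the factor of RKM is about $3.47$.

Several of our tools have precedents.

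- Fichtenberger et al. (2021) relate the number of centers on which two good solutions differ to the number of centers that can be removed cheaply. Cohen-Addad et al. (2025) use a similar dichotomy.
- Truncating distances to obtain a bounded submodular objective follows Cohen-Addad et al. (2019). Our weighted sample follows the coreset constructions of Chen (2009) and Feldman and Langberg (2011).
- Lemma 4.7 is a simple case of the fluctuation identities of statistical physics (Jarzynski, 1997). Aminian et al. (2026) update a Gibbs sample online for a different purpose, contention resolution.
- Lemma 2.2 estimates conditional probabilities by random continuations, as in the tampering algorithms of Mahloujifar and Mahmoody (2019). It can also be viewed as an efficient relative of the recursive test in SKM2.

## 2 Setting and Preliminaries

Let $(\mathcal X,\rho)$ be a metric space with $\rho\le1$, and let $X\sim P$. Write $[n]=\{1,\dots,n\}$ and $\rho(x,Y)=\min_{y\in Y}\rho(x,y)$, with $\rho(x,\emptyset)=1$. Write $\mathbb E[f(X);B]$ for $\mathbb E[f(X)\mathbb I[X\in B]]$. The risk of $Y$ is $R(P,Y)=\mathbb E[\rho(X,Y)]$. For a finite multiset $S$, $R(S,Y)$ is the risk under the uniform distribution on $S$. Let $\mathrm{OPT}\in\mathcal X^k$ minimize $R(P,\cdot)$, and put $R^*=R(P,\mathrm{OPT})$.

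A no-substitution algorithm knows $k$, $m$ and $\delta$. It reads $m$ independent points from $P$, and may select a point only before reading the next one. Distance evaluations and arithmetic take unit time. Below, $O(\cdot)$ hides only universal constants.

An *offline $\beta$-approximation algorithm* $\mathcal A$ receives a multiset $S$ and a number $k'\le k$. It returns at most $k'$ points of $S$, whose risk on $S$ is at most $\beta R(S,Y)$ for every $Y\subseteq\mathcal X$ with $|Y|\le k'$. Restricting centers to $S$ at most doubles the optimal risk. Hence exhaustive search has $\beta=2$, and the polynomial-time $6$-approximation of Jain and Vazirani (2001) has $\beta=12$. By returning the better of their solution and that of $\mathcal A$, we may assume that $\beta\le12$.

We use the following form of Bernstein's inequality. Let $\hat\mu$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$, and let $\epsilon\in(0,1)$. With probability at least $1-2e^{-t}$,
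$$|\hat\mu-\mu|\le\epsilon\mu/10+O\big(t/(\epsilon N)\big).\tag{2}$$
The next two lemmas are proved in the appendix.

**Lemma 2.1.** *Let $\xi$ be a random variable in $\mathbb R\cup\{\infty\}$, and let $N=\lceil12p^{-1}\ln(2/\delta)\rceil$. Let $\hat s$ be the $\lceil pN/2\rceil$-th smallest of $N$ independent copies of $\xi$. With probability at least $1-\delta$, we have $\mathbb P[\xi\le\hat s]\ge p/4$, and $\hat s\le s$ for every $s$ with $\mathbb P[\xi\le s]\ge p$.*

A *trial* is a randomized procedure that reads $M$ i.i.d. points, decides irrevocably on each, and finally computes a *score* in $\mathbb R\cup\{\infty\}$.

**Lemma 2.2.** *Suppose that a trial has score at most $s$ with probability at least $p$, where $p$ is known and $s$ need not be. There is a no-substitution algorithm that reads $O(M^4p^{-2}\ln\frac{2M}{p\delta})$ points and has the following property. With probability at least $1-\delta$, its selections are those of one run of the trial, on a subsequence of the stream, whose score is at most $s$. The number of times it simulates the trial is polynomial in this bound on the number of points.*

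## 3 An Efficient Algorithm: RKM

RKM (Resampling K-Median) has three phases. The first identifies tight and isolated clusters, which we call islands. The second selects centers outside the islands, and decides which islands should receive a center. The third selects those remaining centers.

Assume that $1/\epsilon$ is an integer larger than a suitable universal constant. Set
$$\Lambda=\lceil3\ln(m/\delta)\rceil,\qquad D=\lceil\ln(4/\delta)\rceil,\qquad \eta=C_\epsilon(\Lambda+D^5/k)/m,$$
where $C_\epsilon=\exp(\epsilon^{-c_0})$ for a sufficiently large universal constant $c_0$. We assume that $k\eta\le\epsilon$, since otherwise our guarantee will hold for any $k$ centers.

> **Algorithm 1: RKM**
> 1. *Estimation.* Read samples $S_1,\dots,S_4$ of size $\lfloor m/8\rfloor$ each, and compute the quantities of Section 3.1.
> 2. *Selection.* On the next $\lfloor m/4\rfloor$ points, run the trial of Section 3.2, amplified if necessary, to obtain a plan $Y$.
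> 3. *Completion.* On the next $\lfloor m/8\rfloor$ points, complete $Y$ as in Section 3.3.
> 4. Select further points arbitrarily until $k$ have been selected.

A phase is abandoned if it runs out of points or would exceed $k$ selections. In steps 2 and 3, a copy of an already selected point is not selected again.

### 3.1 The estimation phase

**A reference solution.** Run the algorithm of Jain and Vazirani on $S_1$. Delete every center whose Voronoi cell contains less than a $2\eta$ fraction of $S_2$. Let $K=\{o_1,\dots,o_\kappa\}$ be the remaining centers. Let $C_1,\dots,C_\kappa$ be their Voronoi cells, with ties broken in a fixed order.

Using $S_3$, let $p_j$ be $1+\epsilon/2$ times the empirical mass of $C_j$. Let $w_j$ be $\eta$ plus twice the empirical value of $\mathbb E[\rho(X,o_j);C_j]$. Put
$$V=k\eta+\sum_jw_j,\qquad s_j=\rho(o_j,K\setminus\{o_j\}).$$
Let $u$ be the smallest positive integer such that at least $k-u$ indices satisfy $p_js_j\ge V/u$. Then $u\le k$. Roughly, $u$ counts the centers that can be removed at total cost $V$. Set
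$$\theta=V/u,\qquad \ell_j=\theta/p_j,\qquad r=\lfloor\epsilon u\rfloor,\qquad \bar a=\theta/\epsilon^2.$$

**Islands and plans.** An index $j$ is *separated* if $s_j\ge\ell_j$. It is an *island* if it is separated and $w_j\le\epsilon^2\theta$. Let $I$ be the set of islands, and let $K_I=\{o_j:j\in I\}$. The *core* of an island is $B_j=\{x:\rho(x,o_j)\le\ell_j/5\}$, which is contained in $C_j$. A point that lies in no core is *outer*.

A *plan* is a finite set consisting of outer points and points of $K_I$. An island $j$ is *open* in a plan $Y$ if $o_j\in Y$, and *closed* otherwise. An open island stands for a center that will be selected in the last phase.

**Truncated costs.** Let $L_j=\bar a/p_j$ for $j\in I$, and let $L_j=4(\bar a+w_j)/p_j$ otherwise. For outer $x\in C_j$, put $b(x)=\min\{1,\rho(x,o_j)+L_j\}$. On the cores, put $b(x)=0$. For finite $Y\subseteq\mathcal X$, define
$$g_Y(x)=\min\{b(x),\rho(x,Y)\},\qquad G(Y)=\mathbb E[g_Y(X)].$$
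Let $z_j(Y)$ be $p_j\rho(o_j,Y)$, rounded up to a multiple of $\epsilon\theta$. The selection phase aims to minimize
$$\Phi(Y)=\sum_{j\in I}\min\{\bar a,z_j(Y)\}+G(Y).$$
The cost of serving a core from $x$ is $\varphi_j(x)=\mathbb E[\rho(X,x);B_j]$.

Finally, let $\sigma(x)=\min\{1,V+b(x)\}$ and $Z=\mathbb E[\sigma(X)]$. Let $Q$ be the distribution with density $\sigma/Z$ with respect to $P$. We write $\hat G,\hat\Phi,\hat\varphi_j,\hat Z$ for the same quantities with expectations replaced by averages over $S_4$.

### 3.2 The selection phase

Each arriving point $x$ is kept with probability $\sigma(x)$. The kept points, called *draws*, are i.i.d. from $Q$. We describe a trial that reads draws and returns a plan $Y$. Its score is $\hat\Phi(Y)$ if $|Y|\le k-r$ and the selected points are exactly the outer points of $Y$. Otherwise, or if the trial aborts, the score is $\infty$.

Call $u$ *large* if $u\ge\epsilon^{-5}$, and *small* otherwise. Let $n=\epsilon^{-32}u$ for large $u$, and let $n=\epsilon^{-32}\lceil\ln 2k\rceil$ for small $u$. After reading draws $y_1,\dots,y_n$, the trial runs $\mathcal A$ with $k-3r$ centers on the weighted instance whose cost is
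$$W(Y)=\sum_{j\in I}p_j\rho(o_j,Y)+\frac{\hat Z}{n}\sum_{i:\,y_i\text{ outer}}\frac{\rho(y_i,Y)}{\sigma(y_i)}.$$
To form a multiset, round the weights up to multiples of $m^{-3}$. On the event of Lemma 4.2 below, the weights lie in $[m^{-2},m]$. The multiset therefore has polynomial size, and costs change by a factor of at most $1+\epsilon$. Denote the output of $\mathcal A$ by $T$. It is a plan.

**Small $u$.** The trial guesses in advance a uniformly random subset of $[n]$ of size at most $\min\{k,\epsilon^{-8}\}$. It selects the draws in those positions and returns $T$.

**Large $u$.** The trial first collects points of large influence into a plan $F$. Put $U=\epsilon^{-10}u$ and $d=\epsilon^{-15}$. The *levels* are the $\epsilon^{-3}$ multiples of $\epsilon\theta$ in $[0,\bar a)$. Write
$$z_j^-(F)=z_j\big(F\cup(K_I\setminus\{o_j\})\big).$$
The *price* $a=a(F)$ is the smallest level such that at least $U$ islands have $z_j^-(F)\le a$. If there is no such level, then $a=\bar a$. Thus, when $a<\bar a$, there are many ways to save a center at a cost of about $a$.

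A point $x$ is *heavy* for $F$ if at least one of the following holds, and it is *light* otherwise.

- **(H1)** $\hat G(F)-\hat G(F\cup\{x\})>\epsilon^{-7}\theta$.
- **(H2)** For some level $a'<a(F)$, at least $d$ islands satisfy $z_j(\{x\})\le a'<z_j(F)$.

Given $F$, define the penalized cost
$$\Psi(Y)=\sum_{j\in I}\min\{a,z_j(Y)\}+a\,\big(|Y|-(k-2r)\big)^++\hat G(Y).$$
The operation $\mathrm{Reopen}(Y)$ repeatedly adds $o_j$ for a closed island with $z_j(Y)\ge a$, until there is none. Each addition lowers the first term of $\Psi$ by at least $a$ and raises the second by at most $a$. So neither the sum of these two terms nor $\Psi$ increases.

We next describe plans in a way that does not name their closed islands. Let $\Pi=\{j\in I:z_j^-(F)<a\}$, so that $|\Pi|<U$. Call a point *usable* if it is outer and light. The *list* of a usable point $x$ is
$$\{j\in I:z_j(\{x\})<a\le z_j(F)\}.$$
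It has fewer than $d$ elements, because (H2) fails at level $a-\epsilon\theta$. Other points have empty lists. Order $\Pi$ and all lists by index.

A *type* is a sequence $\tau=(\pi_0,\dots,\pi_h)$ with $\pi_0\subseteq[U]$ and $\pi_1,\dots,\pi_h\subseteq[d]$. Its size is $\sum_i|\pi_i|$. For $t\in\mathcal X^h$, the type *names* the islands at positions $\pi_0$ of $\Pi$ and those at positions $\pi_i$ of the list of $t_i$, for $i\in[h]$. Nonexistent positions are ignored. Define
$$Y_\tau(t)=F\cup\{t_i:t_i\text{ is usable}\}\cup\{o_j:j\in I\text{ is not named}\},\qquad H(t)=\Psi(Y_\tau(t)).$$
Set $\lambda=\epsilon^{-21}/\theta$ and $\omega=\epsilon^{-33}\theta$. Write $t^{i\leftarrow y}$ for $t$ with its $i$-th coordinate replaced by $y$.

> **Algorithm 2: the trial for large $u$**
> 1. Set $F\leftarrow\emptyset$. Go over $K_I$, and add each point that is heavy for the current $F$.
> 2. Read $y_1,\dots,y_n$. If an arriving draw is outer and heavy for the current $F$, **select** it and add it to $F$. From now on $F$ is fixed.
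> 3. Compute $T$. Abort if it has more than $u/\epsilon$ closed islands.
> 4. Set $Y_0\leftarrow\mathrm{Reopen}(T\cup F)$. Let $t=(t_1,\dots,t_h)$ be the outer points of $T\setminus F$, in order of first arrival. Find a type $\tau$ with $Y_\tau(t)=Y_0$, as in Lemma 4.5.
> 5. For $i=1,\dots,h$: read draws until one is accepted, where $y$ is accepted with probability $\exp(-\lambda(H(t^{i\leftarrow y})-H(t)+\omega))$. Set $t_i\leftarrow y$, and **select** $y$ if it is usable. Abort if the whole loop needs more than $M_1=\lceil8u\epsilon^{-3}\exp(2\epsilon^{-54})\rceil$ draws.
> 6. Set $Y_1\leftarrow\mathrm{Reopen}(Y_\tau(t))$. Return the plan obtained from $Y_1$ in Lemma 4.6.

We regard this trial as reading exactly $n+M_1$ draws. If $u$ is large and $u\ge D$, RKM runs it once. Otherwise RKM applies Lemma 2.2 with confidence parameter $\delta/3$. It uses $p=1/2$ for large $u$, and $p=\frac12(n+1)^{-\epsilon^{-8}}$ for small $u$.

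### 3.3 The completion phase

Call the cell $C_j$ *far* from $Y$ if $\rho(o_j,Y)>L_j$. For each far cell with $j\in I$, add $o_j$ to the plan. For each other far cell, select the first point of $C_j$ within distance $L_j$ of $o_j$, and add it to the plan. Call the result $Y^+$.

For each island that is open in $Y^+$, apply Lemma 2.1 to the values of $\hat\varphi_j$ on the first points that arrive in $B_j$. Use $p=\epsilon$ and confidence parameter $e^{-\Lambda}$. Then select the next point $x_j\in B_j$ with $\hat\varphi_j(x_j)\le\hat s$. All the searches of this phase concern different cells, and they run simultaneously.

## 4 Risk Upper Bound for RKM

**Theorem 4.1.** *Let $\mathcal A$ be an offline $\beta$-approximation algorithm with $\beta\ge2$. Let $\epsilon,\delta\in(0,1)$ and $m\ge\max\{k,2\}$. RKM, run with its accuracy parameter set to a small constant multiple of $\epsilon$, selects $k$ centers. For every distribution $P$, with probability at least $1-\delta$,*
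$$R(P,T_{\rm out})\le(\beta+\epsilon)\,R(P,\mathrm{OPT})+2^{\mathrm{poly}(1/\epsilon)}\cdot\frac{k\ln(m/\delta)+\ln^5(1/\delta)}{m}.$$
*It takes $\mathrm{poly}(m)$ time and makes $\mathrm{poly}(m)$ calls to $\mathcal A$, on inputs of size $\mathrm{poly}(m)$. These three polynomials do not depend on $k$, $\epsilon$ or $\delta$.*

To compare this with (1), fix $\epsilon$. If $\ln^4(1/\delta)=O(k)$, the additive error is of the order of the square of the one in (1). Since risks are at most one, it is of no larger order than the one in (1) whenever $\delta\ge\exp(-m^{1/9})$. One may also take $\epsilon=(\ln m)^{-c}$ for a small constant $c>0$. This gives the factor $\beta+o(1)$ in polynomial time, at the cost of a factor $m^{o(1)}$ in the additive error.

The input to $\mathcal A$ has at most $k+n\le k\cdot\mathrm{poly}(1/\epsilon)$ distinct points. Exhaustive search therefore gives the factor $2+\epsilon$ in time $(2/\epsilon)^{O(k)}\mathrm{poly}(m)$.

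The proof follows the three phases of the algorithm.

### 4.1 Estimates and a benchmark

Say that $S_4$ is *accurate* on a set $S'$ if both of the following hold.

- $|\hat G(Y)-G(Y)|\le\epsilon(G(Y)+V)$ for every plan $Y$ with at most $k$ outer points, all in $S'$.
- $|\hat\varphi_j(x)-\varphi_j(x)|\le\epsilon(\varphi_j(x)+\eta)$ for all $j\in I$ and $x\in S'$.

The following lemma is proved in the appendix.

**Lemma 4.2.** *With probability at least $1-\delta/10$, the following hold.*

*(a) For all $j$, $\max\{\eta,(1-\epsilon)p_j\}\le\mathbb P[C_j]\le p_j$ and $\mathbb E[\rho(X,o_j);C_j]\le w_j$. Also, $R^*\le R(P,K)\le V=O(R^*+k\eta)$ and $|\hat Z-Z|\le\epsilon Z$.*

*(b) Given $S_1,\dots,S_4$, the probability that $S_4$ is accurate on $m$ independent draws from $Q$ is at least $1-\delta/20$.*

*(c) $S_4$ is accurate on the remainder of the stream.*

Fix $S_1,\dots,S_4$ satisfying (a) and (b). We record some consequences. At least $k-u$ indices are separated, and at most $u/\epsilon^2$ have $w_j>\epsilon^2\theta$. By Markov's inequality, an island has $\mathbb P[C_j\setminus B_j]\le5w_j/\ell_j\le5\epsilon^2p_j$. Hence
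$$k-|I|\le2u/\epsilon^2,\qquad \mathbb P[B_j]\ge(1-2\epsilon)p_j\quad(j\in I).\tag{3}$$
If $j$ is closed in a plan $Y$, then $Y$ has no point in $B_j$. So
$$p_j\rho(o_j,Y)\ge\theta/5,\qquad z_j(Y)\le(1+5\epsilon)p_j\rho(o_j,Y).\tag{4}$$
Next,
$$G(\emptyset)\le V+\sum_{j\notin I}4(\bar a+w_j)+\sum_{j\in I}5w_j\bar a/\theta=O(V/\epsilon^4).$$
By (b), the estimate $\hat G(\emptyset)$ is accurate, and therefore
$$\hat G(\emptyset)\le V/\epsilon^5,\qquad\hat Z\le V/\epsilon^5.\tag{5}$$

Let $\Phi_0(Y)=\sum_{j\in I}p_j\rho(o_j,Y)+G(Y)$. For any finite $Y$, each far cell contributes at least $\bar a$ to both $\Phi(Y)$ and $\Phi_0(Y)$. For islands this is immediate. On any other far cell, $g_Y(x)\ge L_j-\rho(x,o_j)$, so the contribution is at least $p_jL_j/2-w_j\ge\bar a$. Since $V/\bar a=\epsilon^2u$,
$$\min\{\Phi(Y),\Phi_0(Y)\}=O(V)\ \Longrightarrow\ \text{at most }r\text{ cells are far from }Y.\tag{6}$$
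This includes the case $r=0$, because the number of far cells is an integer that is at most $\epsilon u$. If no cell is far from $Y$, then $g_Y(x)=\rho(x,Y)$ for every outer $x$.

Put $\varphi_j^*=\inf_{o\in\mathcal X}\varphi_j(o)\le w_j$ and $v=R^*-\sum_{j\in I}\varphi_j^*$. We will pay a factor $\beta$ on $v$ and a factor $2$ on $\sum_j\varphi_j^*$. The next lemma provides the benchmark for $\mathcal A$.

**Lemma 4.3.** *There is a set $Y^*\subseteq\mathcal X$ of size at most $k-3r$, from which no cell is far, such that $\Phi_0(Y^*)\le v+O(\epsilon)V$.*

*Proof.* We first find a set $O_1$ with $|O_1|\le k-4r$ and $R(P,O_1)\le R^*+O(\epsilon)V$. If $r=0$, take $\mathrm{OPT}$. Otherwise $u\ge2$, and we claim that some $K'\subseteq K$ has $|K'|\le k-u/6$ and $R(P,K')\le2V$.

If $\kappa\le k-u/2$, take $K'=K$. Otherwise $\kappa\ge2$, and by the minimality of $u$ we can choose $\lceil u/2\rceil$ indices with $p_js_j<V/(u-1)$. Point each of them to its nearest other center in $K$. A loopless graph of out-degree at most one is 3-colorable. So at least $u/6$ of these centers can be deleted while their nearest neighbors remain. This costs at most $V$, which proves the claim.

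View $\mathrm{OPT}$ as a $k$-tuple, and mark the entry nearest to each point of $K'$. Delete $4r$ unmarked entries uniformly at random. Each is deleted with probability at most $24\epsilon$. Every $x$ has a marked entry within distance $\rho(x,\mathrm{OPT})+2\rho(x,K')$. The expected increase in risk is thus $O(\epsilon)V$, so $O_1$ exists. In particular, $R(P,O_1)\le2V$.

The open balls of radius $\ell_j/2$ around the separated centers are disjoint. Call an island *regular* if its ball contains exactly one point of $O_1$, and this point is within $\epsilon\ell_j$ of $o_j$. If a separated index has $\rho(o_j,O_1)>\epsilon\ell_j$, then
$$\mathbb E[\rho(X,o_j)+\rho(X,O_1);C_j]\ge\epsilon\theta/2.$$
There are at most $6u/\epsilon$ such indices. Hence at least $k-u-6u/\epsilon$ balls contain a point of $O_1$, and at most $u+6u/\epsilon$ contain more than one. So there are at most $13u/\epsilon$ irregular islands, and their values $w_j$ sum to at most $13\epsilon V$.

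For each regular island, move its point of $O_1$ to $o_j$. Call the result $O_2$. If $x$ lies outside the regular cores, then $\rho(x,O_2)\le\rho(x,O_1)/(1-5\epsilon)$. This bounds $G(O_2)$ by $1+O(\epsilon)$ times the cost of $O_1$ on outer points.

A regular core is served in $O_1$ by a single point, since $1/5+\epsilon<1/2-1/5$. For such an island,
$$p_j\rho(o_j,O_2)+\varphi_j^*=\varphi_j^*\le\mathbb E[\rho(X,O_1);B_j].$$
For an irregular island, (3) and the triangle inequality give
$$p_j\rho(o_j,O_2)+\varphi_j^*\le(1+O(\epsilon))\,\mathbb E[\rho(X,O_1);B_j]+3w_j.$$
Summing gives $\Phi_0(O_2)\le v+O(\epsilon)V$. To obtain $Y^*$, add $o_j$ for every cell that is far from $O_2$. By (6), this adds at most $r$ points. ∎

Let $G_n(Y)=\frac{\hat Z}{n}\sum_ig_Y(y_i)/\sigma(y_i)$. Suppose that $Y$ is determined by the draws in a fixed set of at most $\epsilon^6n$ positions. Given those draws, the other ratios $g_Y(y_i)/\sigma(y_i)$ are i.i.d. in $[0,1]$ with mean $G(Y)/Z$. Apply Hoeffding's inequality with deviation $\epsilon^6$, and use (5). With probability at least $1-2\exp(-\epsilon^{12}n)$,
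$$|G_n(Y)-G(Y)|\le\epsilon G(Y)+2\epsilon V.\tag{7}$$

**Lemma 4.4.** *With probability at least $1-2\exp(-\epsilon^{12}n)$, the plan $T$ has at most $u/\epsilon$ closed islands and at most $u/\epsilon^3$ outer points, and*
$$\sum_{j\in I}z_j(T)+G_n(T)\le\beta v+O(\epsilon)V.$$

*Proof.* No cell is far from $Y^*$, so $W(Y^*)=\sum_{j\in I}p_j\rho(o_j,Y^*)+G_n(Y^*)$. If (7) holds for $Y^*$, this is at most $v+O(\epsilon)V$. Then $W(T)\le\beta v+O(\epsilon)V=O(V)$. By (4), the displayed bound follows, and $T$ has $O(u)\le u/\epsilon$ closed islands. By (3), it has at most $k-|I|+u/\epsilon\le u/\epsilon^3$ outer points. ∎

This is our only use of the guarantee of $\mathcal A$. If $\mathcal A$ is randomized and succeeds with probability $1/2$, take the best of $O(D)$ runs. The analysis below has room for the resulting failure probability of $\delta/100$.

### 4.2 Replacing the offline centers

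The next two lemmas are deterministic statements about Algorithm 2.

**Lemma 4.5.** *Suppose that $u$ is large and that step 3 does not abort.*

*(a) $|F|\le r$. All points of $K_I$, and all outer points among $y_1,\dots,y_n$, are light for the final $F$.*

*(b) In step 4, a type of size at most $u/\epsilon$ with $Y_\tau(t)=Y_0$ can be found efficiently.*

*(c) Changing one coordinate of any tuple changes $H$ by at most $\omega$.*

*Proof.* (a) By (5), at most $\epsilon^2u$ additions are due to (H1). An addition due to (H2) at level $a'$ raises $|\{j\in I:z_j(F)\le a'\}|$ by at least $d$. Before the addition this number is less than $U$, since $a'<a(F)$. Thus
$$|F|\le\epsilon^2u+\epsilon^{-3}(U/d+1)\le3\epsilon^2u\le r.$$
A point is light immediately after it is examined, whether or not it is added. As $F$ grows, none of $a(F)$, $z_j(F)$ and
$$g_F(y)-g_{F\cup\{x\}}(y)=(g_F(y)-\rho(y,x))^+$$
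increases. So light points remain light.

(b) The plan $Y_0$ has at most $u/\epsilon$ closed islands, and each has $z_j(Y_0)<a$. Suppose that such an island is not in $\Pi$. Then $z_j(F)\ge z_j^-(F)\ge a$, so its nearest point in $Y_0$ is some $t_i$. This point is usable by (a), and its list contains $j$. Name each closed island once, either in $\Pi$ or in such a list.

(c) Let $Y\supseteq F$, and add a light point $x$ to $Y$. The term $\hat G$ falls by at most $\epsilon^{-7}\theta$, and the penalty rises by at most $\bar a$. The first term of $\Psi$ falls by
$$\epsilon\theta\sum_{\text{levels }a'<a}\big|\{j\in I:z_j(\{x\})\le a'<z_j(Y)\}\big|\le\bar ad.$$
So $\Psi$ changes by at most $2\epsilon^{-17}\theta$. Changing one coordinate adds or removes at most $2d$ points of $Y_\tau(t)$, all light and none in $F$. The total change is at most $4\epsilon^{-32}\theta\le\omega$. ∎

After the resampling, the plan may have too many centers. The next lemma shows that the penalty in $\Psi$ pays for removing them.

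**Lemma 4.6.** *Suppose that $\Psi(Y_1)=O(V)$ in step 6. One can efficiently find a plan $Y$, with the same outer points as $Y_1$, such that $|Y|\le k-r$ and $\hat\Phi(Y)\le\Psi(Y_1)+2\epsilon V$.*

*Proof.* Let $\Delta=(|Y_1|-(k-2r))^+$. The plan $Y_1$ has no more outer points than $T\cup F$. The latter has size at most $k-2r$ and at most $u/\epsilon$ closed islands, so $\Delta\le u/\epsilon$. By Lemma 4.5(b), $Y_1$ also has at most $u/\epsilon$ closed islands. All of them have $z_j(Y_1)<a$, so
$$\Psi(Y_1)=\hat\Phi(Y_1)+a\Delta.$$
If $a=\bar a$, then $\Delta=O(\epsilon^2u)\le r$, and we take $Y=Y_1$.

Suppose that $a<\bar a$. At least $U-u/\epsilon-r\ge U/2$ islands have $z_j^-(F)\le a$ and $o_j\in Y_1\setminus F$. The *backup* of such an island is the point of $F\cup(K_I\setminus\{o_j\})$ nearest to $o_j$. At most $u/\epsilon$ backups are missing from $Y_1$. Add the $r$ missing backups that are used most often, or all of them if there are fewer, and call the result $Y_2$.

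Now at least $(\epsilon r/u)\,U/2\ge\epsilon^2U/4$ of these islands have their backup in $Y_2$. By 3-coloring, we find among them a set $J$ with $|J|\ge\epsilon^2U/12\ge u/\epsilon^7$, in which no center is the backup of another.

Assign each point of $S_4$, and the center of each island closed in $Y_2$, to its nearest point of $Y_2$. A point $x\in S_4$ carries load $b(x)/|S_4|$, and a closed island carries load $\bar a$. By (5), the total load is at most $2V/\epsilon^5$.

Obtain $Y$ by closing the $\Delta$ islands of $J$ that receive the least load. They receive at most $(\Delta/|J|)\cdot2V/\epsilon^5\le2\epsilon V$ in total. This bounds the increase in $\hat G$ and in the terms of the previously closed islands. Each newly closed island costs at most $a$, because its backup remains. Finally, $|Y|\le|Y_1|+r-\Delta\le k-r$. ∎

We now turn to step 5. A *Gibbs sweep* for a bounded function $H$ on $\mathcal X^h$ updates the coordinates in order. It replaces $t_i$ by a sample from the distribution proportional to $\exp(-\lambda H(t^{i\leftarrow y}))\,Q(dy)$. By Lemma 4.5(c), the acceptance probabilities in step 5 lie in $[\exp(-2\epsilon^{-54}),1]$. So step 5, without its limit on the number of draws, is exactly a Gibbs sweep. We do not need the sweep to mix.

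**Lemma 4.7.** *Let $t\sim Q^h$, and let $t'$ be the result of a Gibbs sweep started at $t$. For every $s>0$,*
$$\mathbb P[H(t')>H(t)+s]\le e^{-\lambda s}.$$

*Proof.* Each update preserves the finite measure $\nu(dt)=e^{-\lambda H(t)}Q^h(dt)$. So does the transition kernel $\Gamma$ of the whole sweep. Hence
$$\mathbb E\big[e^{\lambda(H(t')-H(t))}\big]=\iint e^{\lambda H(t')}\,\Gamma(t,dt')\,\nu(dt)=\int e^{\lambda H}d\nu=1.$$
Apply Markov's inequality. ∎

The tuple chosen by $\mathcal A$ is not distributed as $Q^h$. However, it is one of a small number of tuples that are.

**Lemma 4.8.** *There is a number $s=\beta v+O(\epsilon)V$ such that the score of the trial is at most $s$ with probability at least $1-e^{-u}-\delta/20$ for large $u$, and at least $\frac12(n+1)^{-\epsilon^{-8}}$ for small $u$.*

*Proof.* Let $u$ be large. A *description* consists of disjoint sets $J_F,J_T\subseteq[n]$, each of size at most $u/\epsilon^3$, and a type with $h=|J_T|$. The number of descriptions is at most
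$$(e\,\epsilon^{-29})^{2u/\epsilon^3}\cdot2^{U+du/\epsilon^3}\le\exp(u/\epsilon^{19}).$$
A description defines a set $F$, consisting of the points added in step 1 and the outer draws at positions $J_F$. It also defines the tuple $t=(y_i)_{i\in J_T}$. The price, the set $\Pi$, the lists and the function $H$ depend only on $F$ and the type. Given the draws at positions $J_F$, the function $H$ is thus fixed, while $t\sim Q^h$.

Fix a description. By Lemma 4.7, a sweep raises $H$ by more than $\epsilon V$ with probability at most $\exp(-u/\epsilon^{20})$. Also, (7) fails for the initial plan $Y_\tau(t)$ with probability at most $2\exp(-u/\epsilon^{20})$.

On the event of Lemma 4.4, the state reached in step 4 is given by some description, and the sweep uses fresh randomness. We may therefore take a union bound. Except with additional probability $3\exp(u/\epsilon^{19}-u/\epsilon^{20})$, the plan $Y_0$ satisfies (7), and
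$$\Psi(Y_1)\le\Psi(Y_0)+\epsilon V.$$
By a Chernoff bound, step 5 exceeds $M_1$ draws with probability at most $\exp(-u/\epsilon^3)$. The failure probabilities so far sum to at most $e^{-u}$. Except with further probability $\delta/20$, $S_4$ is accurate on $y_1,\dots,y_n$.

Assume all these events. Since $Y_0\supseteq T$, we have $G_n(Y_0)\le G_n(T)=O(V)$. Together with (7) and accuracy, this gives $\hat G(Y_0)\le G_n(T)+O(\epsilon)V$. The plan $T\cup F$ pays no penalty, and Reopen does not increase the sum of the first two terms of $\Psi$. Hence
$$\Psi(Y_0)\le\sum_{j\in I}z_j(T)+G_n(T)+O(\epsilon)V\le\beta v+O(\epsilon)V.$$
Lemma 4.6 now bounds the score.

Let $u$ be small. On the event of Lemma 4.4, $T$ is specified by at most $\epsilon^{-6}$ closed islands and at most $\epsilon^{-8}$ positions. The number of such specifications is at most
$$(k+1)^{\epsilon^{-6}}(n+1)^{\epsilon^{-8}}\le\exp(\epsilon^{12}n/2).$$
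By a union bound in (7) and by Lemma 4.2(b), $\hat\Phi(T)\le\beta v+O(\epsilon)V$ holds together with the event of Lemma 4.4 with probability at least $1/2$. The guess is independent of $T$, and is then correct with probability at least $(n+1)^{-\epsilon^{-8}}$. ∎

### 4.3 Completing the solution

**Lemma 4.9.** *Suppose that the selection phase returns a plan $Y$ of finite score with $\Phi(Y)=O(V)$. Except with probability $\delta/10$, if Lemma 4.2(c) holds, then the completion phase ends with at most $k$ selected points in total, and*
$$R(P,T_{\rm out})\le\Phi(Y)+2\sum_{j\in I}\varphi_j^*+O(\epsilon)V.$$

*Proof.* By (6), $|Y^+|\le k$. In a cell with $j\notin I$, at least half of the mass is within $L_j$ of $o_j$, by Markov's inequality. By Lemma 2.1, the search in a core ends within $O(\Lambda/\epsilon)$ points of that core, except with probability $O(e^{-\Lambda})$. All these regions have mass at least $\eta/2$, and $m\eta\ge C_\epsilon\Lambda$. So all searches finish, except with probability $O(ke^{-\Lambda})$.

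Fix an open island, and choose $o$ with $\varphi_j(o)\le\varphi_j^*+\epsilon\eta$. By Markov's inequality, a random $x\in B_j$ satisfies $\mathbb P[B_j]\rho(x,o)\le(1+2\epsilon)\varphi_j(o)$ with probability at least $\epsilon$. For such an $x$, the triangle inequality gives $\varphi_j(x)\le(2+2\epsilon)\varphi_j(o)$.

Apply Lemma 2.1 also to $\varphi_j$, on the points that were used to set $\hat s$. Except with probability $e^{-\Lambda}$, the relevant order statistic of $\varphi_j$ is at most $(2+2\epsilon)\varphi_j(o)$. Accuracy transfers this bound to $\hat s$, and then to the selected point:
$$\varphi_j(x_j)\le(2+O(\epsilon))\varphi_j^*+O(\epsilon)\eta\le3w_j.\tag{8}$$
It follows that $\mathbb P[B_j]\rho(x_j,o_j)\le\varphi_j(x_j)+\varphi_j(o_j)\le4w_j$, so $\rho(x_j,o_j)\le\epsilon\ell_j$. Therefore, every $x$ outside the cores of the open islands has
$$\rho(x,T_{\rm out})\le(1+5\epsilon)\rho(x,Y^+).$$

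No cell is far from $Y^+$. So the cost of $Y^+$ on outer points is $G(Y^+)\le G(Y)$. By (4), its cost on the core of a closed island is at most
$$p_j\rho(o_j,Y^+)+w_j\le(1+5\epsilon^2)\,p_j\rho(o_j,Y^+)\le(1+5\epsilon^2)\min\{\bar a,z_j(Y)\}.$$
Add (8) for the open islands, and use $k\eta\le V$. The total failure probability is $O(ke^{-\Lambda})\le\delta/10$. ∎

*Proof of Theorem 4.1.* We first check that the selection phase receives enough draws. The number it needs is as follows.

- A single run for large $u$ needs $2^{\mathrm{poly}(1/\epsilon)}u$ draws.
- For large $u<D$, Lemma 2.2 needs $2^{\mathrm{poly}(1/\epsilon)}D^5$ draws.
- For small $u$, it needs $(\ln(2k)/\epsilon)^{\mathrm{poly}(1/\epsilon)}D$ draws. This is at most $2^{\mathrm{poly}(1/\epsilon)}kD$, because $(\ln x)^i\le i!\,x$ for $x\ge1$.

Since $Z\ge k\eta$, the expected number of available draws is at least $C_\epsilon(k\Lambda+D^5)/5$. For a large enough $c_0$, a Chernoff bound shows that they suffice, except with probability $\delta/10$.

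By Lemmas 4.8 and 2.2, the phase returns a plan with score at most $\beta v+O(\epsilon)V$, except with probability $\delta/3$. Lemma 4.2(c) holds for all plans drawn from the stream simultaneously, so $\Phi(Y)\le\beta v+O(\epsilon)V$. Now apply Lemma 4.9. With probability at least $1-\delta$,
$$R(P,T_{\rm out})\le\beta v+2\sum_{j\in I}\varphi_j^*+O(\epsilon)V\le\beta R^*+O(\epsilon)(R^*+k\eta),$$
where we used $\beta\ge2$. Rescaling $\epsilon$ and substituting $\eta$ gives the risk bound.

A run of the trial handles at most $m$ draws, takes $\mathrm{poly}(m)$ time and calls $\mathcal A$ once. Lemma 2.2 simulates $\mathrm{poly}(m)$ runs, and the other two phases take polynomial time. ∎

## 5 Tightness of the Guarantee

The next theorem shows that neither term of Theorem 4.1 can be improved by much.

**Theorem 5.1.**

*(a) For $2\le k\le m$, there is a distribution with $R^*=0$ on which every no-substitution algorithm has risk at least $(k-1)/(8m)$ with probability at least $1/7$.*

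*(b) Let $\alpha,c\ge1$ be constants. Suppose that a polynomial-time no-substitution algorithm has risk at most $\alpha R^*+ck^c/m^{1/c}$ with probability at least $1/2$, in every metric space of diameter at most one. Then for every $\epsilon>0$ there is a randomized polynomial-time offline $(\alpha+\epsilon)$-approximation algorithm.*

*Proof.* (a) Take $k$ points at mutual distance one. Give $k-1$ of them mass $1/m$ each, and give the remaining mass to the last. The fraction of these $k-1$ points that never appear has mean $(1-1/m)^m\ge1/4$. So it is at least $1/8$ with probability at least $1/7$.

(b) Given $S$, let $\mu^*$ be its optimal risk. Compute a solution of risk $\mu\in[\mu^*,12\mu^*]$, and return it if $\mu=0$. Otherwise put $L=2(\alpha+\epsilon)|S|\mu$. Run the sequential algorithm on uniform samples from $S$, under the metric $\min\{1,\rho/L\}$.

A polynomial stream length makes the additive error at most $\epsilon\mu/(12L)$. With probability at least $1/2$, the output then has risk at most $(\alpha+\epsilon)\mu^*/L\le1/(2|S|)$ in the new metric. So no distance from a point of $S$ to the output is truncated, and the risk under $\rho$ is at most $(\alpha+\epsilon)\mu^*$. ∎

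By Theorems 4.1 and 5.1(b), in general metric spaces the infimum of the factors attainable in randomized polynomial time is the same offline as in the no-substitution setting with polynomially vanishing additive error.

## 6 Discussion

We have shown that on an i.i.d. stream, irrevocable selection does not change the polynomial-time approximation threshold of $k$-median in general metric spaces. Since the reduction is a black box, any future offline improvement carries over.

The result is theoretical. The constant $2^{\mathrm{poly}(1/\epsilon)}$ is very large, and SKM remains the practical choice. It is open whether the dependence on $1/\epsilon$ can be made polynomial, which would give the factor exactly $\beta$ with a polynomially vanishing error. We also do not know whether the term $\ln^5(1/\delta)$ can be removed. Finally, in special spaces that admit $\beta<2$, our analysis gives only $2+\epsilon$, because of the way centers are chosen inside the cores.

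## References

- M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.
- R. Bhattacharjee and M. Moshkovitz. No-substitution $k$-means clustering with adversarial order. *ALT*, 2021.
- K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39(3), 2009.
- V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.
- V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent $k$-clustering for general metrics. *SODA*, 2021.
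- T. Hess and S. Sabato. Sequential no-substitution $k$-median-clustering. *AISTATS*, 2020.
- T. Hess, M. Moshkovitz, and S. Sabato. A constant approximation algorithm for sequential random-order no-substitution $k$-median clustering. *NeurIPS*, 2021.
- K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2), 2001.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 78, 1997.
- E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online $k$-means clustering. *ALENEX*, 2016.
- S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019.
- M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. *ALT*, 2021.
- OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

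## Appendix: Concentration and Amplification

*Proof of Lemma 2.1.* Let $s_q$ be the smallest value with $\mathbb P[\xi\le s_q]\ge q$. By Chernoff bounds, at least $pN/2$ of the copies are at most $s_p$, except with probability $e^{-pN/8}$. Also, fewer than $pN/2$ are strictly below $s_{p/4}$, except with probability $e^{-pN/12}$. On these events, $s_{p/4}\le\hat s\le s_p$. ∎

*Proof of Lemma 2.2.* Attach to each point an independent random string, which supplies the coins of the trial at that step. The score is then a function of $M$ i.i.d. inputs. First simulate independent runs without selecting anything, and apply Lemma 2.1. Except with probability $\delta/2$, this gives $\hat s\le s$ with $\mathbb P[\text{score}\le\hat s]\ge p/4$.

For a prefix $\pi$ of inputs, let $f(\pi)$ be the probability that a random continuation has score at most $\hat s$. Put $\gamma=p/(16M)$ and $q_i=p/4-3i\gamma$. We maintain a prefix of length $i$ with $f(\pi)\ge q_i$, starting from the empty prefix. Since $\mathbb E_x[f(\pi,x)]\ge q_i$ and $f\le1$, a new input satisfies $f(\pi,x)\ge q_i-\gamma$ with probability at least $\gamma$.

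To extend the prefix, first read and store $O(\gamma^{-2}\ln\frac{2M}{p\delta})$ independent continuations of length $M-i-1$. Then read up to $\lceil\gamma^{-1}\ln(4M/\delta)\rceil$ candidates. For each candidate $x$, estimate $f(\pi,x)$ from the stored continuations. Append the first candidate whose estimate is at least $q_i-2\gamma$, and immediately carry out the trial's decision on it.

By Hoeffding's inequality, all these estimates are accurate to within $\gamma$, except with probability $\delta/(4M)$. Some candidate has $f(\pi,x)\ge q_i-\gamma$, except with probability $\delta/(4M)$. On these events a candidate is appended, and it satisfies $f(\pi,x)\ge q_{i+1}$.

After $M$ steps, $f(\pi)\ge p/16>0$. A complete input has $f(\pi)\in\{0,1\}$, so the score is at most $\hat s$. The stored continuations dominate the number of points read, which is $O(M^2\gamma^{-2}\ln\frac{2M}{p\delta})$. ∎

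*Proof of Lemma 4.2.* There are at most $e^{k\Lambda}$ sets of at most $k$ positions in $S_1$. For each, condition on the points in those positions, and apply (2) with $t=2k\Lambda$ to the other points. This gives $R(P,Y)=O(R(S_1,Y)+k\eta)$ for all $Y\subseteq S_1$ of size at most $k$. By (2), we also have $R(S_1,\mathrm{OPT})=O(R^*+\eta)$. So the solution computed on $S_1$ has risk $O(R^*+k\eta)$.

With $t=\Lambda$, the error in (2) is at most $\epsilon(\mu+\eta)/10$. Thus the deleted cells have mass at most $3\eta$, and the retained cells have mass at least $\eta$. The deletion only enlarges the retained cells, and raises the risk by at most $3k\eta$. The same error bound on $S_3$ gives the claim on $p_j$, and shows that
$$\mathbb E[\rho(X,o_j);C_j]\le w_j\le3\,\mathbb E[\rho(X,o_j);C_j]+2\eta.$$
This gives the bounds on $V$. Since $Z\ge k\eta$, the error bound on $S_4$ gives the claim on $\hat Z$. So (a) fails with probability $O(ke^{-\Lambda})$.

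Now fix $S_1,S_2,S_3$ and a set $S'$ of at most $m$ points. Accuracy concerns at most $2^k(m+1)^k\le e^{k\Lambda}$ plans, and at most $km\le e^\Lambda$ values $\varphi_j(x)$. Apply (2) with $t=3k\Lambda$ to the former and with $t=3\Lambda$ to the latter, and recall that $V\ge k\eta$. It follows that $S_4$ is inaccurate on $S'$ with probability at most $4e^{-2\Lambda}$.

The remainder of the stream is independent of $S_4$, which gives (c). The distribution $Q$ does not depend on $S_4$. So averaging over $S'\sim Q^m$ and applying Markov's inequality shows that (b) fails with probability at most $80e^{-2\Lambda}/\delta$. Since $e^{-\Lambda}\le(\delta/m)^3$ and $m\ge C_\epsilon k$, the failure probabilities sum to at most $\delta/10$. ∎
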